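# Dictionary size and bias in density estimation with U-divergence

Claude

*Autonomous unpublished manuscript*

**Abstract** The stagewise U-divergence estimator of Naito and Eguchi averages densities from a dictionary on a transformed scale. We ask how large the dictionary must be. For the $L_2$ norm, fewer than $n$ words give the minimax rate over densities of smoothness $s$ in dimension $d$. For the Kullback-Leibler divergence and every β-power divergence with $0<\beta<1$, we show that polynomially many words give only a logarithmic rate. We find the exact order of the best risk attainable with $n$ observations and $N$ words, which changes form at $s=d/2$. Normalizing the estimator does not remove the obstruction. For $s>d/2$ and uniformly bounded words, the smallest worst-case bias of the normalized estimator has order $(\log N)^{-2s/d}$ for the β-power divergences and $(\log N)^{-3s/d}$ for the Kullback-Leibler divergence.

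**Keywords** Density estimation · Stagewise minimization · U-divergence · Dictionary · Minimax rate

## 1 Introduction

Boosting builds an accurate estimator from a modest collection of crude ones. For density estimation, Klemelä (2007) did this by stagewise minimization of the empirical $L_2$ risk over mixtures of words from a dictionary. Naito and Eguchi (2013) extended the method to U-divergences. Their estimator transforms the words by a function $\xi$, averages them and transforms back. It may then be divided by its integral.

Their error bound consists of an approximation error, a stochastic error and an optimization error. The later bounds of Nishida and Naito (2024) for kernel dictionaries and of Matsuno and Naito (2026) for regression have the same form. In each, the approximation error is left as an infimum over the model. Optimal rates for aggregating a given dictionary are known for ordinary mixtures (Rigollet and Tsybakov 2007; Compton et al. 2026). They are also known for geometric mixtures that are normalized before fitting and compared with the best word (Butucea et al. 2017). None of these results says which densities the U-divergence estimator can approximate.

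We determine how accurate that estimator can be when its $N$ words are chosen as well as possible. Let $\delta=(\log N)^{-s/d}$, the accuracy of the best $N$-point net of a class of smoothness $s$. For $s>d/2$ and uniformly bounded words, the smallest worst-case $L_2$ bias has the following exact order.

| Estimator | $0<\beta<1$ | Kullback-Leibler |
|---|---|---|
| best single word (classical) | $\delta$ | $\delta$ |
| stagewise estimator | $\delta^2$ | $\delta^2$ |
| normalized stagewise estimator | $\delta^2$ | $\delta^3$ |

For $\beta=1$, a suitable dictionary has bias $O(N^{-s/d})$. The $L_2$ method is therefore exponentially more economical than every other member of the family. For the stagewise estimator itself, we obtain matching non-asymptotic risk bounds for all $s>0$ and all smooth $\xi$ with $\xi''<0$. To our knowledge, no lower bound in terms of dictionary size was previously known for either estimator.

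The cause is that all words have unit mass, so that their transforms lie on a strictly convex surface. Approximating such a surface by a polytope squares the mesh size in fixed dimension (Dudley 1974; Bronshtein and Ivanov 1975); see Bárány and Füredi (1988) for growing dimension. Writing a point as an average of nearby points is the subject of dual quantization (Pagès and Wilbertz 2012) and unbiased compression (Derpich et al. 2008; Gandikota et al. 2021), and our constructions use that idea. Here the surface is not Euclidean, and the average need only be approximate, which determines the rate for $s\le d/2$. The normalized estimator needs different arguments, because it can be accurate while the unnormalized one is not.

Section 2 recalls the estimator and gives two examples. Section 3 states the results, and Sect. 4 discusses their scope. The proofs are in the Appendices.

## 2 U-divergence and the estimator

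### 2.1 U-divergence

The sample space is $\mathcal X=[0,1]^d$, and $\langle g,h\rangle=\int gh$. Let $U$ be strictly convex, $u=U'$ and $\xi=u^{-1}$. The U-divergence is

$$D_U(f,g)=\int\bigl[U(\xi(g))-U(\xi(f))-f\{\xi(g)-\xi(f)\}\bigr].$$

The β-power divergence has $\xi(t)=(t^\beta-1)/\beta$. The Kullback-Leibler divergence, written $KL$, has $\xi=\log$ and is included as $\beta=0$. For a sample $X_1,\dots,X_n$ from $f$, put

$$\widehat L_U(g)=-\frac1n\sum_i\xi(g(X_i))+\int U(\xi(g)),\qquad \nu_n(h)=\frac1n\sum_i h(X_i)-\langle f,h\rangle .$$

### 2.2 The estimator and its limit

A *word* is a bounded density $\phi$ with $\xi(\phi)$ bounded. We do not require words to be smooth. A *dictionary* $\mathcal D$ is a finite set of words, and its model is $\mathcal M(\mathcal D)=u(\mathrm{co}\,\xi(\mathcal D))$.

The algorithm starts from a word that minimizes $\widehat L_U$ up to $\varepsilon$. At stage $m=1,\dots,M-1$ it replaces the current estimate $g$ by $u((1-\pi_m)\xi(g)+\pi_m\xi(\phi))$, where $\pi_m=2/(m+2)$ and $\phi\in\mathcal D$ minimizes the resulting loss up to $\pi_m\varepsilon$. The output is $\hat f$, and its normalized form is $\hat f_c=\hat f/\int\hat f$.

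Let $B_U^2$ be the supremum of $\int U''(v)\{\xi(\phi)-\xi(\phi')\}^2$ over $v\in\mathrm{co}\,\xi(\mathcal D)$ and $\phi,\phi'\in\mathcal D$. Let $g_f$ be the unique minimizer of $D_U(f,\cdot)$ over $\mathcal M(\mathcal D)$. Lemma 4 and Theorem 1 of Naito and Eguchi (2013) give

$$\widehat L_U(\hat f)\le\min_{\mathcal M(\mathcal D)}\widehat L_U+\frac{4B_U^2}{M+1}+\varepsilon,\tag{1}$$

$$E_fD_U(f,\hat f)\le D_U(f,g_f)+2E_f\max_{\phi\in\mathcal D}|\nu_n(\xi(\phi))|+\frac{4B_U^2}{M+1}+\varepsilon.\tag{2}$$

Fix weights with $\xi(g_f)=\sum_j\lambda_j\xi(\phi_j)$, and call $\phi_j$ *active* if $\lambda_j>0$. The first-order condition is

$$\langle f-g_f,\ \xi(\phi)-\xi(g_f)\rangle\le0\quad(\phi\in\mathcal D),\quad\text{with equality for active }\phi.\tag{3}$$

Put $\gamma_f=\int g_f$ and $f^\circ=g_f/\gamma_f$. For a fixed dictionary and $0\le\beta\le1$, (2) and compactness of the model show that $\hat f\to g_f$ and $\hat f_c\to f^\circ$ in probability as $n,M\to\infty$ and $\varepsilon\to0$. We call $g_f-f$ and $f^\circ-f$ the biases of the two estimators.

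### 2.3 Interpretation

If $u$ is strictly convex, Jensen's inequality shows that averaging different words loses mass. An average can thus be close to a density only if its words are already close to each other.

*Example 1 ($L_2$ norm)* For $\beta=1$, a dictionary of $O(n^{d/(2s+d)})$ piecewise polynomial densities gives $\hat f$ the minimax risk $O(n^{-2s/(2s+d)})$ over the class $\mathcal F$ of Sect. 3.1.

*Example 2 (Histogram words)* Let $0<\beta<1$, and let the words be the uniform densities on $N$ equal subcubes. Let $f_N$ be the histogram of a continuous density $f$. Then

$$g_f=(f_N-t)_+,\qquad\text{where}\quad\int(f_N-t)_+^\beta=N^{\beta-1}.$$

As $N\to\infty$, $g_f$ tends to zero and $f^\circ$ concentrates on the highest modes of $f$.

A heuristic explains why normalization treats $\beta=0$ differently. If $p$ is a density near $f$ and $\kappa$ is small, then

$$2D_U(f,(1-\kappa)p)\approx\int f^{\beta-1}(p-f)^2-2\kappa\int f^\beta(p-f)+\kappa^2\int f^{1+\beta}.$$

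Words at distance $\delta$ lose mass $\kappa\approx\delta^2$, and the middle term moves the optimal $p$ by this amount. For $\beta=0$ that term vanishes. Then $p$ moves only because $\kappa$ varies with $p$, at slope about $\delta$, which gives $\delta^3$.

## 3 Error bounds

### 3.1 Assumptions

**Assumption 1** The function $\xi$ is infinitely differentiable on $(0,\infty)$, with $\xi'>0$ and $\xi''<0$.

This covers $0\le\beta<1$. Fix $s>0$ and $L>1$. Let $\mathcal C^s$ be the Hölder-Zygmund space $B^s_{\infty\infty}(\mathcal X)$, which is the usual Hölder space when $s$ is not an integer. Put

$$\mathcal F=\Bigl\{f:\ \int f=1,\ \ 1/L\le f\le L,\ \ \|f-1\|_{\mathcal C^s}\le L\Bigr\}.$$

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d,s,L$ and $U$.

Let $V_l$ be the space of piecewise polynomials of degree at most $\lfloor s\rfloor$ on the dyadic cubes of side $2^{-l}$. The orthogonal projections $\Pi_l$ onto $V_l$ act cube by cube and are uniformly bounded in the supremum norm. We use four standard facts (Meyer 1992; Edmunds and Triebel 1996; Runst and Sickel 1996).

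- **(F1)** $\|h-\Pi_lh\|_\infty\le C2^{-ls}\|h\|_{\mathcal C^s}$.
- **(F2)** Composition with a fixed smooth function maps bounded subsets of $\mathcal C^s$ to bounded subsets.
- **(F3)** A bounded subset of $\mathcal C^s$ is covered by $\exp(Ct^{-d/s})$ supremum-norm balls of radius $t\le1$.
- **(F4)** Let $\psi$ be a sufficiently regular, compactly supported orthonormal wavelet. Consider those $\psi_{li}=\psi(2^l\cdot-i)$ that are supported in $\mathcal X$; for large $l$ their number has order $2^{ld}$. Then $|\langle h,\psi_{li}\rangle|\le C2^{-l(s+d)}\|h\|_{\mathcal C^s}$. Finite sums $\sum a_{li}\psi_{li}$ with $|a_{li}|\le2^{-ls}$ have $\mathcal C^s$ norm at most $C$.

For $k\ge2$ define

$$\rho(k)=\begin{cases}k^{-2s/d},&s>d/2,\\ (\log k)^2/k,&s=d/2,\\ k^{-s/(d-s)},&s<d/2.\end{cases}$$

Given $k$, we write $\delta=k^{-s/d}$ and let $l_0$ be the least integer with $2^{l_0d}\ge k$. We put $V=V_{l_0}$ and $\Pi=\Pi_{l_0}$, and call the cubes of level $l_0$ *cells*. Note that $\delta^2\le C\rho(k)$ and $\rho(k)=o(\delta)$.

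### 3.2 Lemmas

The first lemma quantifies the loss of mass. Let $\Psi(t)=\min(t^2,|t|)$.

**Lemma 1** *Under Assumption 1, let $f\in\mathcal F$ and let $g=u(\sum_j\lambda_j\xi(\phi_j))\in\mathcal M(\mathcal D)$. Then*

$$c\sum_j\lambda_j\int\Psi\bigl(\xi(\phi_j)-\xi(f)\bigr)\le\|\xi(g)-\xi(f)\|_1\le C\bigl\{D_U(f,g)^{1/2}+D_U(f,g)\bigr\}.$$

The next lemma is a simple form of known results on random polytopes (Giannopoulos and Hartzoulaki 2002; Litvak et al. 2005).

**Lemma 2** *For $1\le b\le m$, there are at most $e^b(2m)^C$ vectors in $\{-1,1\}^m$ whose convex hull contains $\frac14\sqrt{b/m}\,[-1,1]^m$.*

**Lemma 3** *Fix $K$. Let $l_0<l_1\le K\log k$ and $T=\sum_{l_0<l\le l_1}2^{l(d/2-s)}$. There is a set $\mathcal Y\subset V_{l_1}\cap V^\perp$ with $|\mathcal Y|\le e^{Ck}$ whose convex hull contains $(\Pi_{l_1}-\Pi)h$ whenever $\|h-\Pi_lh\|_\infty\le K2^{-ls}$ for all $l\ge l_0$. Its elements satisfy*

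$$\|y\|_2^2\le CT^2/k,\qquad\|y\|_\infty^2\le CT^2(\log k)/k,$$

*and $\|y\|_\infty\le C\delta$ if $s>d/2$. Here $C$ may depend on $K$.*

**Lemma 4** *Under Assumption 1, for large $k$ there is a dictionary of at most $e^{Ck}$ words, with values in $[1/(2L),2L]$, such that:*

*(a) $\xi(\mathcal D)$ lies in a linear space of dimension at most $C\rho(k)^{-d/s}$;*

*(b) for each $f\in\mathcal F$, some $v\in\mathrm{co}\,\xi(\mathcal D)$ has $\|v-\xi(f)\|_\infty\le C\rho(k)$.*

The last lemma is needed only for the Kullback-Leibler divergence.

**Lemma 5** *For large $k$ there is a finite set $\mathcal P\subset V$ of densities, with values in $[1/(4L),4L]$, such that:*

*(a) if $q\in V$ is a density with values in $[1/(2L),2L]$, every maximizer $p$ of $\langle q,\log p\rangle$ over $\mathcal P$ has $\|p-q\|_\infty\le C\delta$;*

*(b) a supremum-norm ball of radius $K\delta$ contains at most $e^{C_Kk}$ elements of $\mathcal P$.*

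### 3.3 Error bounds for the stagewise estimator

**Theorem 1** *Let Assumption 1 hold, and let $n\ge1$ and $N\ge8$.*

*(a) For every dictionary of at most $N$ words and every estimator $\tilde f$ with values in $\mathcal M(\mathcal D)$,*

$$\sup_{f\in\mathcal F}E_fD_U(f,\tilde f)\ge c\bigl\{n^{-2s/(2s+d)}+\rho(\log N)^2\bigr\}.$$

*(b) There is a dictionary of at most $N$ words for which $\hat f$, with $M=n$ and $\varepsilon=1/n$, satisfies*

$$\sup_{f\in\mathcal F}E_fD_U(f,\hat f)\le C\bigl\{n^{-2s/(2s+d)}+\rho(\log N)^2\bigr\}.$$

*Remark 1* The smallest dictionaries that give the minimax rate therefore have

$$\log N\asymp\begin{cases}n^{d/(4s+2d)},&s>d/2,\\ n^{1/4}(\log n)^2,&s=d/2,\\ n^{(d-s)/(2s+d)},&s<d/2.\end{cases}$$

Selecting a single word requires $\log N\asymp n^{d/(2s+d)}$, whereas Example 1 has $\log N\asymp\log n$. Part (a) holds for all step sizes and stopping rules.

*Remark 2* Part (a) extends to data-dependent dictionaries. Suppose that every possible $\xi(\phi)$ is within $L_1$ distance $t$ of one of $N$ fixed functions. Then the square root of the maximal risk is at least $c\rho(\log N)-t$. The proof also uses only $\int_{\mathcal X}\phi\le1$, so words may put mass outside $\mathcal X$.

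### 3.4 Error bounds for the normalized estimator

Put $b_2(\mathcal D)=\sup_{f\in\mathcal F}\|f^\circ-f\|_2$, and define $b_\infty(\mathcal D)$ likewise. Let

$$\alpha=2\quad\text{if }0<\beta<1,\qquad\alpha=3\quad\text{if }\beta=0.$$

**Theorem 2** *Let $0\le\beta<1$ and $N\ge8$. Every dictionary of at most $N$ words has*

$$b_\infty(\mathcal D)\ge c(\log N)^{-\alpha s/d}.$$

*The same bound holds for $b_2(\mathcal D)$ if $0<\beta\le1/2$. It holds for $b_2(\mathcal D)$ and all $0\le\beta<1$ if the words take values in $[1/B,B]$, with $c$ depending also on $B$.*

**Theorem 3** *Let $0\le\beta<1$, $s>d/2$ and $N\ge8$. There is a dictionary of at most $N$ words, with values in $[1/(2L),2L]$, such that*

$$b_2(\mathcal D)\le C(\log N)^{-\alpha s/d}.$$

*Remark 3* The simulations of Naito and Eguchi (2013) assess $\hat f_c$ with $\beta=1/2$ by integrated squared error. For that estimator and loss, Theorems 2 and 3 match with no uniform bound on the words.

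*Remark 4* By (3), $D_U(g_f,\hat f)\le D_U(f,\hat f)-D_U(f,g_f)$. For words with values in $[1/B,B]$, (2) and Hoeffding's maximal inequality then give

$$E_f\|\hat f_c-f^\circ\|_2^2\le C_B\bigl\{\sqrt{(\log N)/n}+1/M+\varepsilon\bigr\}.$$

Thus Theorem 2 also constrains finite samples. If $N$ is polynomial in $n$ and $M=1/\varepsilon=n$, the maximal mean integrated squared error of $\hat f_c$ is at least a multiple of $(\log n)^{-2\alpha s/d}$ for large $n$.

## 4 Discussion

For $\beta<1$, further iterations cannot make up for a small dictionary. This is consistent with the first simulation in the arXiv version of Nishida and Naito (2024). For their density J, with all observations used in the dictionary, doubling the sample size reduces the error from $0.0124$ to $0.0079$ when $\beta=1$. When $\beta=1/2$, it falls only from $0.0271$ to $0.0260$.

The obstruction arises because the weights are fitted to an unnormalized average of unit-mass words. Our lower bounds do not apply to methods that normalize inside the criterion, such as that of Butucea et al. (2017), or that fit a free scale. The order of fitting and normalizing is therefore a substantive choice.

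Two questions about the normalized estimator remain open. We have not determined its best bias for $s\le d/2$. We also do not know whether the bound on $b_2$ in Theorem 2 needs a restriction on the words when $\beta=0$ or $\beta>1/2$.

## Appendix A: Proofs for results in examples

*Example 1* On each cube of level $l$, take the tensor-product Bernstein polynomials of degree $\lfloor s\rfloor$, scaled to be densities. For large $l$, $\Pi_lf$ is uniformly close to a constant at least $1/L$ on each cube, so its Bernstein coefficients are positive. It has unit mass, and so lies in $\mathrm{co}\,\mathcal D$. Also $B_U^2\le C2^{ld}$. The argument for Theorem 1(b) below gives risk at most $C(2^{-2ls}+2^{ld}/n)$. Take $2^l\asymp n^{1/(2s+d)}$.

*Example 2* The model consists of the nonnegative step functions with $\int g^\beta=N^{\beta-1}$. By (3), $f_N-g_f$ equals a constant $t$ where $g_f>0$ and is at most $t$ elsewhere. This gives the formula. Since $f_N\to f$ uniformly and $N^{\beta-1}\to0$, we have $t\to\max f$.

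## Appendix B: Proofs of lemmas

*Proof of Lemma 1* Both $G=U$ and $G=u$ are convex, with a positive continuous second derivative in the interior of their domain. Hence

$$G(t+z)-G(t)-G'(t)z\ge c\Psi(z)$$

for $t\in\xi([1/L,L])$ and all $t+z$ in the domain. Put $z_j=\xi(\phi_j)-\xi(f)$ and $z=\sum_j\lambda_jz_j$. Taking $G=u$ and integrating gives

$$0\ge\int\phi_j-\int f\ge\langle u'(\xi(f)),z_j\rangle+c\int\Psi(z_j).$$

Averaging over $j$ proves the first inequality. Taking $G=U$ gives $D_U(f,g)\ge c\int\Psi(z)$. The second inequality follows because $\|z\|_1\le(\int\Psi(z))^{1/2}+\int\Psi(z)$. □

*Proof of Lemma 2* Let $\mu=\sqrt{b/m}$, and let $P$ be uniform on $\{-1,1\}^m$. For $t$ on the unit sphere of $\ell_1^m$, put $A_t=\{\sigma:\sigma\cdot t\ge\mu/2\}$. Let $Q$ be the product law with means $\mu\,\mathrm{sign}(t_i)$. Under $Q$, $\sigma\cdot t$ has mean $\mu$ and is at most 1, so $Q(A_t)\ge\mu/2$. By the Cauchy-Schwarz inequality,

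$$P(A_t)\ge Q(A_t)^2(1+\mu^2)^{-m}\ge\mu^2e^{-b}/4.$$

The sphere has a $\mu/4$-net of at most $(9/\mu)^m$ points. Draw just over $4\mu^{-2}e^bm\log(9/\mu)$ vectors from $P$. With positive probability they meet $A_t$ for every $t$ in the net. The support function of their convex hull is then at least $\mu\|t\|_1/4$ for all $t$. □

*Proof of Lemma 3* For $l>l_0$, the space $W_l=V_l\cap V_{l-1}^\perp$ has dimension $m_l$ with $k\le m_l\le C2^{ld}$. Copy a fixed basis of $W_1$ into each cube of level $l-1$. In the resulting basis of $W_l$, the supremum norm is equivalent to the largest coefficient. The coefficients of $(\Pi_l-\Pi_{l-1})h$ are thus at most $C2^{-ls}$.

Put $t_l=2^{l(d/2-s)}$ and $b_l=\max(1,kt_l/T)$. Lemma 2 gives $\mathcal Y_l\subset W_l$, with $\log|\mathcal Y_l|\le b_l+Cl$, whose hull contains all these functions. Its elements have supremum norm at most

$$C2^{-ls}\sqrt{m_l/b_l}\le C\sqrt{t_lT/k}.$$

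Let $\mathcal Y$ be the Minkowski sum of the $\mathcal Y_l$ over $l_0<l\le l_1$. Then $\log|\mathcal Y|\le k+C(\log k)^2$. Orthogonality of the levels gives the $L_2$ bound. Finally $\|y\|_\infty\le C\sqrt{T/k}\sum_l\sqrt{t_l}$. The sum is always at most $C\sqrt{T\log k}$. If $s>d/2$, it is at most $C\sqrt T$, and $T\le C\delta\sqrt k$. □

*Proof of Lemma 4* Write $\rho=\rho(k)$, and let $l_1$ be the least integer with $2^{-l_1s}\le\rho$. In the three cases of the definition of $\rho$, $T$ is at most a multiple of $k^{1/2-s/d}$, $\log k$ and $\rho^{1-d/(2s)}$, respectively. In each case $T^2/k\le C\rho$.

Let $f\in\mathcal F$ and $h=\xi(f)$. By (F1), (F2) and Lemma 3, there is a random $y\in\mathcal Y$ with mean $(\Pi_{l_1}-\Pi)h$. Expand $\Pi h$ in a fixed polynomial basis copied into each cell. Round each coefficient at random, without bias, to an adjacent multiple of $\delta$. This gives $b\in V$ with $Eb=\Pi h$ and $\|b-h\|_\infty\le C\delta$. A ball of radius $C\delta$ contains at most $e^{Ck}$ such lattice functions. By (F3), at most $e^{Ck}$ of them occur as $f$ varies.

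Put $w=b+y$ and $\zeta=w-h$. Uniformly in $f$ and in the outcome,

$$\|E\zeta\|_\infty\le C\rho,\qquad\|\zeta\|_2^2\le C\rho,\qquad\|\zeta\|_\infty=o(1).$$

There is a unique constant $\tau=\tau(w)$ with $\int u(w-\tau)=1$, and $|\tau|\le\|\zeta\|_\infty$. Let $\mathcal D$ consist of all the densities $u(w-\tau(w))$ that occur. It has the required size and range, and $\xi(\mathcal D)\subset V_{l_1}$.

Since $\int\{u(h+\zeta-\tau)-u(h)\}=0$, the mean value theorem gives $|\tau|\le C\|\zeta\|_2$. Taylor's theorem then gives $|\langle u'(h),\zeta-\tau\rangle|\le C\rho$. Taking expectations yields $|E\tau|\le C\rho$. Thus $v=E(w-\tau)$ satisfies (b). □

*Proof of Lemma 5* Consider the polynomials on $\mathcal X$ of degree at most $\lfloor s\rfloor$ with mean one and values in $[1/(4L^2),4L^2]$. Let $\mathcal S$ be a maximal $\delta$-separated subset in the supremum norm. Let $\mathcal L$ consist of the functions equal on each cell $Q$ to $e^{\delta j_Q}S_Q$, where $j_Q\in\mathbb Z$ and $S_Q$ is a copy of an element of $\mathcal S$. The set $\mathcal K=\bigcup_{1\le t\le e^\delta}t\mathcal L$ is invariant under positive scaling. Let $\mathcal P$ consist of its densities with values in $[1/(4L),4L]$.

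A density in $\mathcal K$ is determined by the pairs $(j_Q,S_Q)$, so $\mathcal P$ is finite. Among elements of $\mathcal P$ in a ball of radius $K\delta$, each pair has at most $C_K$ possible values. This proves (b).

For (a), maximize $\langle q,\log p\rangle-\int p$ over $\mathcal K$. The maximum is attained, since the criterion tends to $-\infty$ when any $|j_Q|\to\infty$. By scale invariance, the maximizers are exactly the densities in $\mathcal K$ that maximize $\langle q,\log p\rangle$.

A maximizer $p\in t\mathcal L$ is optimal within $t\mathcal L$ on each cell separately, and $t\mathcal L$ contains a function within $C\delta$ of $q$. Hence

$$\int_Q(\sqrt p-\sqrt q)^2\le\int_Q\{q\log(q/p)-q+p\}\le C\delta^2|Q|.$$

It follows that $\int_Q|p-q|\le C\delta|Q|$. Equivalence of norms on polynomials gives $\|p-q\|_\infty\le C\delta$. All these maximizers thus lie in $\mathcal P$, and so they are the maximizers over $\mathcal P$. □

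## Appendix C: Proofs of theorems

### Proof of Theorem 1(a)

Let $R^2$ be the maximal risk and $k=\log N$. We may assume $R\le1$. By Lemma 1, the truncation of $\tilde f$ to $[1/L,L]$ has $L_1$ risk at most $CR$. The minimax $L_1$ risk over $\mathcal F$ is at least $cn^{-s/(2s+d)}$, by the classical application of Assouad's lemma (see Tsybakov 2009). It remains to prove $R\ge c\rho(k)$.

For a large constant $A$, put

$$\Lambda=\{l:\ 2^{ld}\ge Ak,\ 2^{-ls}\ge AR\},\qquad T=\sum_{l\in\Lambda}2^{l(d/2-s)}.$$

Let the $\sigma_{li}$ be independent uniform signs, and let

$$f_\sigma=1+c_0\sum_{l\in\Lambda}2^{-ls}\sum_i\sigma_{li}\psi_{li}.$$

By (F4), $f_\sigma\in\mathcal F$ for a small constant $c_0$. Draw the sample from $f_\sigma$, and then draw an index $J$ according to the weights of $\tilde f$. Put $Z=\xi(\phi_J)-\xi(f_\sigma)$, and let $z$ be its conditional mean given $\sigma$ and the sample. Lemma 1 gives

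$$E\|z\|_1\le CR,\qquad E\int\Psi(Z)\le CR.\tag{4}$$

Let $m_{li}=E(\sigma_{li}\mid J)$, and let $I$ denote mutual information. Pinsker's inequality and independence of the signs give

$$\sum_{l,i}Em_{li}^2\le2\sum_{l,i}I(\sigma_{li};J)\le2I(\sigma;J)\le2k.\tag{5}$$

Since $E[(\sigma_{li}-m_{li})\langle\psi_{li},\xi(\phi_J)\rangle]=0$, we have

$$E[\sigma_{li}\langle\psi_{li},\xi(f_\sigma)\rangle]=E[m_{li}\langle\psi_{li},\xi(f_\sigma)\rangle]-E[\sigma_{li}\langle\psi_{li},z\rangle]+E[m_{li}\langle\psi_{li},Z\rangle].$$

Conditioning on the other signs and using $\xi'\ge c$ shows that the left side is at least $c2^{-l(s+d)}$. Now sum over $i$. By (F2), (F4) and (5), the first terms on the right contribute at most $C2^{-ls}(k2^{-ld})^{1/2}\le C2^{-ls}A^{-1/2}$. By (4), the second terms contribute at most $CR\le C2^{-ls}/A$. For large $A$, therefore,

$$c2^{-ls}\le E\Bigl\langle\sum_im_{li}\psi_{li},Z\Bigr\rangle\qquad(l\in\Lambda).$$

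Put $H=\sum_{l\in\Lambda}2^{ld/2}\sum_im_{li}\psi_{li}$. Then $E\|H\|_2^2\le2k$ by (5), and $\|H\|_\infty\le C\sum_{l\in\Lambda}2^{ld/2}\le CT/(AR)$. Splitting the integral at $|Z|=1$ and using (4), we get

$$cT\le E\langle H,Z\rangle\le C\sqrt{kR}+CT/A.$$

Fix $A$ large enough to absorb the last term. Then

$$T^2\le CkR.\tag{6}$$

We may assume $R\le c_1\rho(k)$ for a small constant $c_1$. Then $\Lambda$ is nonempty. Its least element has $2^{ld}\asymp k$, and its greatest has $2^{-ls}\asymp R$. Hence:

- if $s>d/2$, then $T^2\ge ck^{1-2s/d}$;
- if $s=d/2$, then $T=|\Lambda|\ge c\log k$;
- if $s<d/2$, then $T^2\ge cR^{2-d/s}$.

In each case (6) gives $R\ge c\rho(k)$.

For Remark 2, replace the sampled $\xi(\phi)$ by its fixed approximant, and let $J$ index the approximant. As $\Psi$ is Lipschitz, (4) holds with $R+t$ in place of $R$. The rest is unchanged. □

### Proof of Theorem 1(b)

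Take the dictionary and the function $v$ of Lemma 4, and write $\rho=\rho(k)$. The range of the words gives $B_U\le C$ and $D_U(f,g)\asymp\|\xi(g)-\xi(f)\|_2^2$ on the model.

Let $(e_i)$ be an orthonormal basis of the space in Lemma 4(a), and put $\chi^2=\sum_i\nu_n(e_i)^2$. Then $E_f\chi^2\le C\rho^{-d/s}/n$. By (1),

$$\begin{aligned}D_U(f,\hat f)&\le D_U(f,u(v))+\nu_n(\xi(\hat f)-v)+C/n\\&\le C\rho^2+C\chi\{D_U(f,\hat f)^{1/2}+\rho\}+C/n.\end{aligned}$$

Hence $E_fD_U(f,\hat f)\le C(\rho^2+\rho^{-d/s}/n)$.

Choose $k=\min(c\log N,k_n)$, where $\rho(k_n)\asymp n^{-s/(2s+d)}$. If this $k$ is below the threshold of Lemma 4, the claimed bound is of constant order and $\mathcal D=\{1\}$ suffices. □

### Proof of Theorem 2

Let $\|\cdot\|$ be the supremum norm or the $L_2$ norm, according to the claim. Let $\|\cdot\|_*$ be the $L_1$ or the $L_2$ norm, respectively. By adjusting $c$ we may assume that $k=\log N$ is large. Put $\eta=\sup_{\mathcal F}\|f^\circ-f\|$, and suppose that $\eta\le c_1\delta^\alpha$ with $c_1$ small. We derive $\eta\ge c\delta^\alpha$ with $c$ independent of $c_1$, which proves the theorem.

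*Step 1: an active word near $f^\circ$.* Put $\kappa_f=-\log\gamma_f\ge0$. For each $f\in\mathcal F$ there is an active word $\phi_f$ with

$$\|\phi_f-f^\circ\|_1^2\le C\kappa_f.\tag{7}$$

For $\beta=0$ we have $\sum_j\lambda_jKL(f^\circ,\phi_j)=\kappa_f$. Choose $\phi_f$ with $KL(f^\circ,\phi_f)\le\kappa_f$, and apply Pinsker's inequality.

For $\beta>0$ we have $\sum_j\lambda_j\int(f^\circ)^{1-\beta}\phi_j^\beta=\gamma_f^\beta\ge1-\beta\kappa_f$. Choose the active word with the largest integral, and apply

$$(1-\beta)x+\beta y-x^{1-\beta}y^\beta\ge\min(\beta,1-\beta)(\sqrt x-\sqrt y)^2.$$

*Step 2: two densities with a common active word.* Fix a smooth density $f_*$ that satisfies the inequalities defining $\mathcal F$ strictly. Take $m\asymp k$ wavelets $\psi_1,\dots,\psi_m$ with disjoint supports from one level $l$, where $2^{ld}\asymp k$ and $2^{m/8}>3N$. The Varshamov-Gilbert bound gives $\Omega\subset\{0,1\}^m$ with $|\Omega|>3N$ and pairwise Hamming distances at least $m/8$. For small $c_0$, the densities $f_\omega=f_*+c_0\delta\sum_i\omega_i\psi_i$ lie in $\mathcal F$.

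The number $2\omega_i+\omega_i'$ determines both $\omega_i$ and $\omega_i'$. So the densities $(2f_\omega+f_{\omega'})/3$, indexed by all of $\Omega^2$, are $c\delta$-separated in $L_1$. Each word is within $c\delta/3$ of at most one of them. Whenever this happens, delete $\omega$ and $\omega'$ from $\Omega$.

More than $N$ indices remain, so two of them have the same $\phi_f$. Call their densities $f_0,f_1$ and the common word $\phi$. Put $f_t=(1-t)f_0+tf_1$ for $t\in\{0,\frac13,\frac23,1\}$, and abbreviate the subscript $f_t$ to $t$. By construction and (7),

$$\|f_t-f_*\|_\infty\le C\delta,\qquad\|f_1-f_0\|_2\ge c\delta,\qquad\kappa_t\ge c\delta^2.\tag{8}$$

*Step 3: consequences of optimality.* When $\gamma_f<1$, write

$$f-g_f=(1-\gamma_f)(f+\theta_f),\qquad\theta_f=\frac{\gamma_f}{1-\gamma_f}(f-f^\circ).$$

Then $\int\theta_f=0$ and $\|\theta_f\|\le\eta/\kappa_f$. By (3), the functional $\langle f+\theta_f,\cdot\rangle$ is maximized over $\mathrm{co}\,\xi(\mathcal D)$ by $\xi(g_f)$ and by the transform of each active word.

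Put $w=\xi(\phi)$, $v_t=\xi(g_t)$ and

$$\Gamma=\max_t\|\theta_t\|\cdot\max_t\|v_t-w\|_*.$$

Then $\langle f_i,v_t-w\rangle\le\Gamma$ for $i=0,1$, while $\langle f_t,v_t-w\rangle\ge-\Gamma$. For $t=\frac13,\frac23$ these inequalities force $|\langle f_i,v_t-w\rangle|\le5\Gamma$. Thus

$$|\langle f_i,v_{2/3}-v_{1/3}\rangle|\le10\Gamma\qquad(i=0,1).\tag{9}$$

*Step 4: the case $\beta=0$.* Under either hypothesis, $f_t^\circ$ is bounded away from zero. So $v_t=\log f_t^\circ-\kappa_t$ with $\|\log f_t^\circ-\log f_t\|_2\le C\eta$. As $\int(f_1-f_0)=0$, (8) and (9) give

$$20\Gamma\ge\langle f_1-f_0,\log(f_{2/3}/f_{1/3})\rangle-C\delta\eta\ge c\delta^2.$$

We next bound $\Gamma$ from above. By (8), $\|\theta_t\|_2\le C\delta$. Optimality of $v_t$ against $v_{t'}$ gives

$$\kappa_t-\kappa_{t'}\le\langle f_t+\theta_t,\log(f_t^\circ/f_{t'}^\circ)\rangle\le KL(f_t,f_{t'})+C\eta+C\delta^2\le C\delta^2.$$

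By (8), all four $\kappa_t$ therefore have the same order.

With $z=w-\log f_0^\circ$, we have $c\int\Psi(z)\le KL(f_0^\circ,\phi)\le\kappa_0$. Hence $\|z\|_*\le C(\sqrt{\kappa_0}+\kappa_0)$; in the $L_2$ case this uses the boundedness of $z$. The same bound follows for each $\|v_t-w\|_*$. Thus

$$\Gamma\le C\eta(\kappa_0^{-1/2}+1)\le C\eta/\delta,$$

and so $\eta\ge c\delta^3$.

*Step 5: the case $\beta>0$.* We may replace $\xi(t)$ by $t^\beta$ in Step 3. Under each hypothesis, $\|\phi^\beta\|_*\le C$ for every word, by Hölder's inequality or by boundedness. So $\|v_t-w\|_*\le C$. Also $\|(f^\circ)^\beta-f^\beta\|_2\le C\eta$ on $\mathcal F$, since $|y^\beta-x^\beta|\le x^{\beta-1}|y-x|$.

We first choose $f_*$ so that the masses $\gamma_t$ stay away from one. Take a smooth $\varphi\ne0$ with $\int\varphi=0$, and put $f_-=1+a\varphi$ for a small $a>0$. The derivative of $b\mapsto\langle f_-,(1+b\varphi)^\beta\rangle$ at $b=a$ is $\beta\int(1+a\varphi)^\beta\varphi>0$. So some $f_+=1+b\varphi$ has

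$$\langle f_-,f_+^\beta\rangle>\langle f_-,f_-^\beta\rangle,\tag{10}$$

and both $f_-$ and $f_+$ are admissible in Step 2.

Step 2 with $f_*=f_-$ supplies $h\in\mathcal F$ with $\|h-f_-\|_\infty\le C\delta$ and $\kappa_h\ge c\delta^2$, whence $\|\theta_h\|\le Cc_1$. Take the $f_t$ from Step 2 with $f_*=f_+$. Optimality at $h$ gives

$$\gamma_t^\beta\langle h+\theta_h,(f_t^\circ)^\beta\rangle\le\gamma_h^\beta\langle h+\theta_h,(h^\circ)^\beta\rangle.\tag{11}$$

The two inner products are within $C(\delta+c_1)$ of the two sides of (10). Since $\gamma_h\le1$, we get $\gamma_t\le1-c$.

Put $\gamma=\max_t\gamma_t$. Then $\|\theta_t\|\le C\eta\gamma$ and $\Gamma\le C\eta\gamma$. Inequality (11), with $f_{t'}$ in place of $h$, shows that $\gamma_{t'}\ge c\gamma$ for all $t'$. Therefore

$$\langle f_i,v_t\rangle=\gamma_t^\beta\{\langle f_i,f_t^\beta\rangle+O(\eta)\}\asymp\gamma^\beta.$$

By (9), $\langle f_i,v_{2/3}\rangle/\langle f_i,v_{1/3}\rangle=1+O(\eta)$. Dividing the ratio for $i=1$ by that for $i=0$ cancels the masses. With $p=f_{1/3}$ and $q=f_{2/3}$, we obtain

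$$\langle f_1,q^\beta\rangle\langle f_0,p^\beta\rangle-\langle f_0,q^\beta\rangle\langle f_1,p^\beta\rangle\le C\eta.$$

Let $\Delta(x,y)=f_1(x)f_0(y)-f_0(x)f_1(y)$, so that $q(x)p(y)-p(x)q(y)=\Delta(x,y)/3$. The left side above equals

$$\frac12\iint\Delta(x,y)\bigl[\{q(x)p(y)\}^\beta-\{p(x)q(y)\}^\beta\bigr]\,dx\,dy\ \ge\ c\iint\Delta^2.$$

Since $\int\Delta(x,y)\,dy=f_1(x)-f_0(x)$, this is at least $c\|f_1-f_0\|_2^2$. Hence $\eta\ge c\delta^2$. □

### Proof of Theorem 3

It suffices to obtain bias $C\delta^\alpha$ with $e^{Ck}$ words for large $k$. For $\beta>0$, Lemma 4 gives $\|g_f-f\|_2\le C\delta^2$, and normalization preserves this order.

Let $\beta=0$. We use words proportional to $pe^{a\sigma}$, where $p\in V$ is a density and $\sigma$ takes the values $\pm1$. If $\sigma\perp V$, the normalizing constant is $\cosh a$, whatever $p$ and $\sigma$ are. We first identify the approximate limit of the estimator, and then construct the words.

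Put $a=A\delta$ and $\mu=\log\cosh a\asymp A^2\delta^2$, with $A$ a large constant. Constants $C$ do not depend on $A$, constants $C_A$ may, and $k$ is large given $A$. We use $\|h\|_\infty\le C\sqrt k\|h\|_2$ for $h\in V$, and $\delta\sqrt k\to0$, which holds because $s>d/2$.

*Step 1: a candidate for the limit.* Fix $f\in\mathcal F$. For $r\in V$ with $\|r\|_\infty\le\delta$, put $\kappa=\int r$ and define the convex functions

$$H(r)=\max_{p\in\mathcal P}\langle r,\log(p/f)\rangle,$$

$$G(r)=\int\{(f-r)\log(1-r/f)+r\}+H(r)-\mu\kappa.$$

The integral in $G$ has order $\|r\|_2^2$.

Let $e=r-\kappa\Pi f$, so that $\int e=0$. Let $h=K\delta e/\|e\|_2$, with $h=0$ if $e=0$. Then $\|h\|_\infty=o(1)$, and Lemma 5 gives $p\in\mathcal P$ within $C\delta$ of $\Pi f+h$. Thus $\log(p/f)=\log(1+h/f)+O(\delta)$ uniformly. For a suitable constant $K$,

$$\langle e,\log(p/f)\rangle\ge(cK-C)\delta\|e\|_2\ge\delta\|e\|_2.$$

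Also $|\langle\Pi f,\log(p/f)\rangle|=|KL(\Pi f,f)-KL(\Pi f,p)|\le C\delta^2$. Hence

$$G(r)\ge c\|r\|_2^2+\delta\|e\|_2-C\delta^2|\kappa|-\mu\kappa.\tag{12}$$

On the other hand, $H(t\Pi f)\le t\,KL(\Pi f,f)\le Ct\delta^2$ for $t>0$. So for large $A$ we have $G(t\Pi f)<0$ when $t$ is small.

From now on let $r$ minimize $G$, so that $G(r)<0$. For large $A$, (12) forces $\kappa>0$. Since $\kappa\le\|r\|_2$, it also gives

$$\|r\|_2\le C_A\delta^2,\qquad\|e\|_2\le C_A\kappa\delta.$$

In particular $\|r\|_\infty=o(\delta)$, so the minimizer is interior. The function $q=r/\kappa\in V$ is a density with $\|q-f\|_2\le C_A\delta$ and $\|q-f\|_\infty=o(1)$. For $g=f-r$ we obtain

$$\Bigl\|\frac{g}{\int g}-f\Bigr\|_2=\frac{\kappa}{1-\kappa}\|f-q\|_2\le C_A\delta^3.\tag{13}$$

It remains to find one dictionary such that $\|g_f-g\|_2\le C\delta^3$ for every $f$.

*Step 2: the coarse factors.* Zero is a subgradient of $G$ at $r$. So there is a random element $p$ of the set of maximizers of $\langle q,\log p\rangle$ over $\mathcal P$ such that

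$$y:=\log g-E\log p+\mu\in V^\perp.\tag{14}$$

By Lemma 5(a), $\|p-q\|_\infty\le C\delta$. Hence $\log q-\log\Pi f=-y+O(\delta)$ uniformly, with a constant independent of $A$. Multiply by $q-\Pi f$ and integrate over a cell $Q$. The term in $y$ vanishes, leaving

$$c\int_Q(q-\Pi f)^2\le C\delta\int_Q|q-\Pi f|.$$

Equivalence of norms on polynomials gives $\|q-\Pi f\|_\infty\le C\delta$. So $p$ lies in the set $\mathcal P_0$ of elements of $\mathcal P$ within supremum distance $C\delta$ of $\mathcal F$. By (F3) and Lemma 5(b), $|\mathcal P_0|\le e^{Ck}$.

*Step 3: the fine factors.* By (14),

$$y=(\mathrm{id}-\Pi)\log g-E(\mathrm{id}-\Pi)\log p.$$

By (F1) and (F2), $\|(\mathrm{id}-\Pi)\log p\|_\infty\le C\delta$ for all $p\in\mathcal P_0$.

On each cell, $r$ is a polynomial of degree at most $s$ bounded by $\delta\asymp2^{-l_0s}$. Its coefficients as a polynomial on $\mathcal X$ are therefore bounded by $C$. Apply (F1) and (F2) to $f$ minus this polynomial, using a smooth function that equals $\log$ on $[1/(2L),2L]$. Since $\Pi_l$ acts cube by cube, we get

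$$\|\log g-\Pi_l\log g\|_\infty\le C2^{-ls}\qquad(l\ge l_0).$$

Take $\mathcal Y$ from Lemma 3, with $l_1$ the least integer such that $2^{-l_1s}\le\delta^6$. Let $\mathcal Y'\subset V^\perp$ consist of all differences between an element of $\mathcal Y$ and a function $(\mathrm{id}-\Pi)\log p$ with $p\in\mathcal P_0$. This set depends on neither $f$ nor $A$. It has at most $e^{Ck}$ elements, each bounded by $C\delta$, and $y$ is within supremum distance $C\delta^6$ of its convex hull. Fix $A$ so large that its elements are bounded by $a$.

Let $m=\lceil\delta^{-6}\rceil$. For $y'\in\mathcal Y'$ and $j=1,\dots,m$, put $\sigma_{y',j}(x)=1$ if the fractional part of $\omega x_1+j/m$ is less than $(1+y'(x)/a)/2$, and put $\sigma_{y',j}(x)=-1$ otherwise. The average over $j$ is uniformly within $2/m$ of $y'/a$.

Since $y'$ is piecewise continuous, each $\sigma_{y',j}$ converges weakly to $y'/a\in V^\perp$ as $\omega\to\infty$. Fix $\omega$ so that $\|\Pi\sigma_{y',j}\|_\infty\le\delta^6$ for all $y'$ and $j$.

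Let $\mathcal D$ consist of the densities

$$\phi=\frac{p\,e^{a\sigma}}{\cosh a+\langle p,\sigma\rangle\sinh a},\qquad p\in\mathcal P_0,\quad\sigma=\sigma_{y',j}.$$

There are at most $e^{Ck}$ of them, and they take values in $[1/(2L),2L]$. Uniformly,

$$\log\phi=\log p+a\sigma-\mu+O(\delta^6).\tag{15}$$

*Step 4: comparison with the true limit.* By (14) and (15), some element of $\mathrm{co}\log\mathcal D$ is uniformly within $C\delta^6$ of $\log g$. Hence

$$D_U(f,g_f)\le D_U(f,g)+C\delta^6.$$

The random $p$ in (14) maximizes $\langle r,\log p\rangle$ over $\mathcal P$. Moreover $\langle r,y\rangle=0$ and $|\langle r,\sigma\rangle|\le\delta^6$. So (15) gives $\langle r,\log\phi-\log g\rangle\le C\delta^6$ for every word. By averaging, the same holds with $g_f$ in place of $\phi$. Since $r=f-g$,

$$D_U(g,g_f)=D_U(f,g_f)-D_U(f,g)+\langle r,\log g_f-\log g\rangle\le C\delta^6.$$

Both $g$ and $g_f$ take values in $[1/(2L),2L]$, so $\|g_f-g\|_2\le C\delta^3$. Together with (13), this gives $\|f^\circ-f\|_2\le C_A\delta^3$. □

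## References

- Bárány, I., & Füredi, Z. (1988). Approximation of the sphere by polytopes having few vertices. *Proceedings of the American Mathematical Society*, 102, 651–659.
- Bronshtein, E. M., & Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16, 852–853.
- Butucea, C., Delmas, J.-F., Dutfoy, A., & Fischer, R. (2017). Optimal exponential bounds for aggregation of estimators for the Kullback-Leibler loss. *Electronic Journal of Statistics*, 11, 2258–2294.
- Compton, S., Lugosi, G., Mourtada, J., Qian, J., & Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.
- Derpich, M. S., Østergaard, J., & Goodwin, G. C. (2008). The quadratic Gaussian rate-distortion function for source uncorrelated distortions. In *Proceedings of the Data Compression Conference*.
- Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 227–236.
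- Edmunds, D. E., & Triebel, H. (1996). *Function spaces, entropy numbers, differential operators*. Cambridge: Cambridge University Press.
- Gandikota, V., Kane, D., Maity, R. K., & Mazumdar, A. (2021). vqSGD: vector quantized stochastic gradient descent. In *Proceedings of AISTATS*. arXiv:1911.07971.
- Giannopoulos, A., & Hartzoulaki, M. (2002). Random spaces generated by vertices of the cube. *Discrete & Computational Geometry*, 28, 255–273.
- Klemelä, J. (2007). Density estimation with stagewise optimization of the empirical risk. *Machine Learning*, 67, 169–195.
- Litvak, A. E., Pajor, A., Rudelson, M., & Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics*, 195, 491–523.
- Matsuno, D., & Naito, K. (2026). Semiparametric regression with stagewise empirical risk minimization. arXiv:2611.20642.
- Meyer, Y. (1992). *Wavelets and operators*. Cambridge: Cambridge University Press.
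- Naito, K., & Eguchi, S. (2013). Density estimation with minimization of U-divergence. *Machine Learning*, 90, 29–57.
- Nishida, K., & Naito, K. (2024). Kernel density estimation by stagewise algorithm with a simple dictionary. *Computational Statistics*, 39. arXiv:2107.13430.
- Pagès, G., & Wilbertz, B. (2012). Intrinsic stationarity for vector quantization: foundation of dual quantization. *SIAM Journal on Numerical Analysis*, 50, 747–780.
- Rigollet, P., & Tsybakov, A. B. (2007). Linear and convex aggregation of density estimators. *Mathematical Methods of Statistics*, 16, 260–280.
- Runst, T., & Sickel, W. (1996). *Sobolev spaces of fractional order, Nemytskij operators, and nonlinear partial differential equations*. Berlin: de Gruyter.
- Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.
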